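# How far below 2? Approximating the sum of weighted completion times in a concurrent open shop

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the performance guarantee $2-2/(n+1)$ for minimizing the sum of weighted completion times of $n$ jobs in a concurrent open shop can be improved, when the number $m$ of machines is part of the input. We construct instances showing that the completion time relaxation behind this guarantee has integrality gap $2-\Theta(1/n)$. We then give a deterministic polynomial-time algorithm with guarantee $2-\Omega(1/\sqrt n)$. Our main result is that a polynomially small improvement over 2 is the most one can obtain: under the Exponential Time Hypothesis, there is a $\gamma>0$ such that no polynomial-time algorithm has guarantee $2-n^{-\gamma}$. Under the same hypothesis, every constant guarantee below 2 requires time $2^{(n+m)^{1-o(1)}}$. Assuming only $\mathrm P\ne\mathrm{NP}$, we rule out the guarantee $2-(\log mn)^{-\kappa}$ in polynomial time for every $0<\kappa<1/2$.

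## 1 Introduction

In a concurrent open shop, jobs $N=\{1,\dots,n\}$ are to be processed on machines $M=\{1,\dots,m\}$. Job $j$ has weight $w_j\ge0$ and needs $p_{ij}\ge0$ units of time on machine $i$. A machine handles one job at a time, but several machines may work on the same job simultaneously. The completion time $C_j$ is the time at which all work on job $j$ is done. The problem of minimizing $\sum_j w_jC_j$ is denoted by $PD\,||\sum w_jC_j$, and we write $\mathrm{OPT}$ for its optimal value.

Chen and Hall [3], Garg et al. [7], and Leung et al. [11] obtained 2-approximation algorithms by rounding a linear program. Mastrolilli, Queyranne, Schulz, Svensson, and Uhan [12] gave a primal-dual algorithm with guarantee $2-2/(n+1)$, and showed that their analysis is tight. To our knowledge, this has remained the best guarantee in terms of $n$. They also showed that the integrality gaps of four natural relaxations tend to 2. With the best choice of parameters, their examples give a gap of $2-O(1/\sqrt n)$. For fixed $m$, Cheng et al. [4] found a polynomial-time approximation scheme.

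On the negative side, Mastrolilli et al. [12] proved NP-hardness of approximation within $6/5-\epsilon$. Bansal and Khot [2] obtained the factor $2-\epsilon$ from the Unique Games Conjecture, a proof of which was recently announced [14]. Sachdeva and Saket [17] proved NP-hardness within $2-\epsilon$ without that conjecture. These results concern fixed $\epsilon$. They leave open whether the scheduling problem behaves like vertex cover, where the guarantee $2-\Omega(1/\sqrt{\log n})$ is attainable [10]. We show that it does not, assuming the Exponential Time Hypothesis (ETH).

In Section 2, we show that the completion time relaxation has integrality gap $2-\Theta(1/n)$. Hence no analysis against this relaxation can improve the term $2/(n+1)$ by more than a constant factor. In Section 3, we use stronger lower bounds on $\mathrm{OPT}$ to obtain the guarantee $2-1/(55\sqrt n)$ in polynomial time. We also obtain the guarantee $2-k/(48n)$ in time $2^k$ times a polynomial, for any $1\le k\le n$.

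In Section 4, we prove three lower bounds, all for unit weights and processing times in $\{0,1\}$. Under ETH and for small $\gamma>0$, the guarantee $2-n^{-\gamma}$ requires time $2^{n^{1-O(\gamma)}}$, even if a polynomial factor in $m$ is allowed. Under ETH, any constant guarantee below 2 requires time $2^{(n+m)^{1-o(1)}}$. Finally, approximation within $2-(\log mn)^{-\kappa}$ is NP-hard for $0<\kappa<1/2$, which strengthens the scheduling result of Sachdeva and Saket. All three follow from one short reduction that uses neither long codes nor multilayered PCPs.

We write $p_i(S)=\sum_{j\in S}p_{ij}$ and $w(S)=\sum_{j\in S}w_j$, and $\log$ denotes the binary logarithm. We repeatedly use the *earliest due date rule*: if due dates $d_j\ge 0$ satisfy
$$p_i(\{j:d_j\le t\})\le t\qquad\text{for all }i\in M,\ t\ge0,\tag{1}$$
then processing the jobs in nondecreasing order of $d_j$ on every machine completes each job by its due date.

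## 2 Linear programming relaxations

Mastrolilli et al. [12] studied two relaxations in completion time variables, CT1 and CT2, and two in linear ordering variables, LO1 and LO2. The first three have equal optimal values [12, Lemma 2.2]. The *integrality gap for $n$ jobs* of a relaxation X is the supremum of $\mathrm{OPT}/\mathrm{OPT}_{\rm X}$ over instances with $n$ jobs and any number of machines.

### 2.1 Completion time variables

The relaxation CT2 minimizes $\sum_j w_jC_j$ subject to
$$\sum_{j\in S}p_{ij}C_j\ \ge\ \frac12\,p_i(S)^2+\frac12\sum_{j\in S}p_{ij}^2\qquad\text{for all } i\in M,\ S\subseteq N.\tag{2}$$

**Theorem 2.1.** *The integrality gap for $n$ jobs of CT1, CT2, and LO1 lies between $2-136/n$ and $2-2/(n+1)$.*

*Proof.* The upper bound is established in the proof of [12, Theorem 3.3]. For the lower bound, we first fix the weights and the LP solution, and then fit the machines to them. Let
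$$w_j=\frac jn,\qquad W_j=w_1+\dots+w_j,\qquad C_j=\frac{W_j+4\sqrt{w_j}}{W_j+4}\in(0,1].$$

There is one machine for each nonempty $S\subseteq N$. Its processing times are $p_j=\max\{C_j-\theta,0\}$ for $j\in S$, and $p_j=0$ otherwise. With $P=\sum_jp_j$ and $Q=\sum_jp_j^2$, we choose $\theta\in[0,\max_{j\in S}C_j)$ so that
$$2\theta=P-Q/P.\tag{3}$$
Such a $\theta$ exists because the right side is continuous and nonnegative, and tends to 0 at the upper end of the interval.

We check (2) for this machine. It suffices to consider nonempty sets $R$ of jobs with $p_j>0$. Let $P_R$ and $Q_R$ be the corresponding sums over $R$. Since $C_j=p_j+\theta$ on $R$, inequality (2) is equivalent to $2\theta\ge P_R-Q_R/P_R$. Adding a job to $R$ replaces the right side by a weighted average of its old value and $2P_R$, and so does not decrease it. Thus (3) implies (2).

Next, we claim that the load of this machine satisfies
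$$P\ge2\varphi(w(S)),\qquad\text{where }\varphi(v)=\frac v{v+4}.\tag{4}$$
Put $z=1-\theta\in(0,1]$ and $s=1-P/2$. By (3) and $p_j\le1-\theta$, we have $P\le1+\theta<2$. Hence $s>0$ and $Q=2P(z-s)\le4(z-s)$.

The jobs with $p_j\ge z\sqrt{w_j}$ have total weight at most $Q/z^2$. Every other job of $S$ satisfies
$$z(1-\sqrt{w_j})<1-C_j=\frac{4(1-\sqrt{w_j})}{W_j+4},$$
and hence $W_j<4/z-4$. These jobs therefore have total weight at most $4/z-4$. Altogether,
$$w(S)+4\ \le\ \frac4z+\frac{4(z-s)}{z^2}\ \le\ \frac4s,$$
where the last step uses $s(2z-s)\le z^2$. This is (4).

In any schedule, let $S$ consist of the first $r$ jobs to complete. The last of them completes no earlier than $2\varphi(w(S))$, by (4). Since $\varphi$ is increasing,
$$\mathrm{OPT}\ge2I,\qquad\text{where } I=\int_0^{W_n}\varphi(v)\,dv .$$
On the other hand, $w_j\le1$ and $0\le\varphi\le1$ give $\sum_jw_j\varphi(W_j)\le I+1$. Using $W_j=j(j+1)/(2n)$, we obtain
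$$\mathrm{OPT}_{\rm CT2}\le\sum_jw_jC_j\le I+1+4\sum_j\frac{w_j^{3/2}}{W_j}\le I+1+\sum_j\frac8{\sqrt{jn}}\le I+17 .$$
Finally, $I\ge(W_n-4)/2$ and $W_n=(n+1)/2$, so $I+17\ge n/4$. The gap is therefore at least $2-34/(I+17)\ge2-136/n$. ∎

### 2.2 Linear ordering variables

The relaxation LO2 has variables $\delta_{jk}\ge0$ satisfying $\delta_{jk}+\delta_{kj}=1$ and $\delta_{jk}+\delta_{kl}+\delta_{lj}\le2$ for distinct jobs. In place of (2), it requires $C_j\ge p_{ij}+\sum_{k\ne j}p_{ik}\delta_{kj}$ for all $i$ and $j$. Superimposing scaled copies of the hypergraph instances of [12] shows that LO2 can improve the lower-order term by at most a logarithmic factor.

**Example 2.2.** Give all jobs unit weight. For each nonempty $S\subseteq N$, create a machine on which each job of $S$ takes time $2/(|S|+1)$ and the other jobs take no time. Then $\delta_{jk}=1/2$ and $C_j=1$ is feasible for LO2, with value $n$. In any schedule, the $r$th job to complete does so no earlier than $2r/(r+1)$. The gap of LO2 for $n$ jobs is thus at least $2-2\ln(n+1)/n$.

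## 3 A $(2-\Omega(1/\sqrt n))$-approximation algorithm

We combine two methods. The first guesses one bit of information about each of $k$ jobs and gains $\Omega(k/n)$. It runs in polynomial time for $k=O(\log mn)$, so it works well when there are many machines. The second rounds CT2 and covers the remaining instances. In this section, we scale the data to integers and remove the jobs that need no processing.

We use the following properties of the primal-dual algorithm, shown in the proof of [12, Theorem 3.3]. Number the jobs in the order of its schedule. Let $T_r=\max_ip_i(\{1,\dots,r\})$, so that $0<T_1\le\dots\le T_n$ and job $j$ completes by time $T_j$. The algorithm finds machines $\mu(r)$ attaining these maxima, and numbers $y_r\ge0$, such that
$$w_j=\sum_{r\ge j}a_{rj}\quad\text{for all } j,\qquad\text{where }a_{rj}=y_r\,p_{\mu(r)j}.\tag{5}$$

A *fractional schedule* consists of nondecreasing, right-continuous step functions $x_j:[0,\infty)\to[0,1]$ that are eventually 1 and satisfy $\sum_jp_{ij}x_j(t)\le t$ for all $i$ and $t$. Its cost and its $\alpha$-points are
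$$Z(x)=\sum_jw_j\int_0^\infty(1-x_j(t))\,dt,\qquad t_j(\alpha)=\min\{t:x_j(t)\ge\alpha\}.$$

Let the grid $\Gamma$ consist of 0, the numbers $T_j/2$, and the powers of $1+1/(96n)$ from 1 up to the first one that is at least $T_n$. Minimizing $Z$ over fractional schedules that jump only on $\Gamma$ is a linear program of polynomial size.

**Algorithm 3.1.**

*Input:* an instance of $PD\,||\sum w_jC_j$ and an integer $1\le k\le n$.
*Output:* a permutation schedule.

1. Compute the primal-dual schedule. Let $G$ consist of $k$ jobs with the largest values of $w_jT_j$.
2. For each $b\in\{0,1\}^G$:
   - (a) Minimize $Z(x)$ over fractional schedules that jump only on $\Gamma$ and have $x_j(T_j/2)=b_j$ for all $j\in G$. Skip $b$ if there are none.
   - (b) For each positive value $\alpha$ taken by some $x_j$, form the schedule that orders the jobs by $t_j(\alpha)$.
3. Return the best schedule from Steps 1 and 2.

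Step 2(b) is the slow-motion rounding of Schulz and Skutella [18]; see also [8, 15]. It is usually analyzed by drawing $\alpha$ with density $2\alpha$. We use the density $3\alpha^2$ and average with the primal-dual schedule, which yields a gain for every guessed job.

**Lemma 3.2.** *Let $x$ be a fractional schedule with $x_j(T_j/2)\in\{0,1\}$ for all $j\in G$. Either the primal-dual schedule or one of the schedules formed from $x$ in Step 2(b) has cost at most*
$$2Z(x)-\frac1{24}\sum_{j\in G}w_jT_j .$$

*Proof.* Let $\Phi=\sum_ry_rT_r^2=\sum_{j\le r}a_{rj}T_r$, where the last sum is over pairs $(j,r)$. By (5), the cost $A$ of the primal-dual schedule satisfies
$$A\le\sum_jw_jT_j=\Phi-\sum_{j\le r}a_{rj}(T_r-T_j).\tag{6}$$

For $\alpha\in(0,1]$, the due dates $d_j=t_j(\alpha)/\alpha$ satisfy (1), because $d_j\le t$ implies $x_j(\alpha t)\ge\alpha$. Step 2(b) tries an earliest due date order for every such $\alpha$. If $\alpha$ has density $3\alpha^2$, then
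$$\mathbb E[d_j]=\int_0^13\alpha\,t_j(\alpha)\,d\alpha=\frac32\int_0^\infty(1-x_j(t)^2)\,dt .$$
Since $1-x^2=2(1-x)-(1-x)^2$, the least cost $B$ found from $x$ in Step 2(b) satisfies
$$B\le3Z(x)-\frac32\sum_jw_j\int_0^\infty(1-x_j(t))^2\,dt.\tag{7}$$

Fix $r$ and $t\le T_r$. Write $1-x_j(t)=(1-t/T_r)+(t/T_r-x_j(t))$, square, and sum over $j\le r$ with coefficients $p_{\mu(r)j}$. The cross term is nonnegative, because $\sum_{j\le r}p_{\mu(r)j}x_j(t)\le t$. Integrating over $[0,T_r]$ gives
$$\sum_{j\le r}p_{\mu(r)j}\int_0^\infty(1-x_j(t))^2dt\ \ge\ \frac{T_r^2}3+\sum_{j\le r}p_{\mu(r)j}D_{rj},$$
where $D_{rj}=\int_0^{T_r}(x_j(t)-t/T_r)^2\,dt$. Multiply by $y_r$ and sum over $r$. Together with (5)–(7), this yields
$$\min\{A,B\}\le\frac A3+\frac{2B}3\le2Z(x)-\sum_{j\le r}a_{rj}\Big(\frac{T_r-T_j}3+D_{rj}\Big).$$

Every bracket is nonnegative. By (5), it remains to show that it is at least $T_j/24$ when $j\in G$. There are two cases.

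1. If $x_j(T_j/2)=1$, then $D_{rj}\ge\int_{T_r/2}^{T_r}(1-t/T_r)^2dt=T_r/24\ge T_j/24$.
2. If $x_j(T_j/2)=0$, then $D_{rj}\ge T_j^3/(24T_r^2)$. The function $(T-T_j)/3+T_j^3/(24T^2)$ is increasing for $T\ge T_j$, and equals $T_j/24$ at $T=T_j$. ∎

**Theorem 3.3.** *Algorithm 3.1 has performance guarantee $2-k/(48n)$. Its running time is $2^k$ times a polynomial in the input size.*

*Proof.* An optimal permutation schedule has completion times in $[1,T_n]$. Round them up to $\Gamma$, and let $x_j$ jump from 0 to 1 at the rounded completion time of job $j$. This solution is feasible in Step 2(a) for some $b$, and costs at most $(1+1/(96n))\mathrm{OPT}$. The choice of $G$ gives $\sum_{j\in G}w_jT_j\ge(k/n)\mathrm{OPT}$. By Lemma 3.2, the guarantee is at most
$$2+\frac1{48n}-\frac k{24n}\le2-\frac k{48n}.$$
Each of the $2^k$ iterations takes polynomial time. ∎

For the second method, we perturb the LP order used in [3, 7, 11]. We need the following standard consequence of Hoeffding's inequality and the method of conditional expectations.

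**Lemma 3.4** (see Raghavan [16]). *Given $H$ rational vectors in $\mathbb R^n$, one can find in deterministic polynomial time a vector $\sigma\in\{-1,1\}^n$ such that $|a\cdot\sigma|\le\sqrt{3\log(2H)}\,\|a\|_2$ for each given vector $a$.*

**Lemma 3.5.** *Let $\ell=\lceil\log(4mn)\rceil$. A schedule of cost at most $(2-1/(63\ell))\mathrm{OPT}$ can be found in deterministic polynomial time.*

*Proof.* Compute an optimal solution $C$ of CT2, for instance through the compact program LO1. Let $\eta=1/(21\ell)$. For each of the at most $2n$ values $t=(1\pm\eta)C_j$, define
$$I_t=\{j:(1+\eta)C_j\le t\},\qquad B_t=\{j:(1-\eta)C_j\le t<(1+\eta)C_j\}.$$
Apply Lemma 3.4 to the processing time vectors of all machines restricted to all sets $B_t$. Negating $\sigma$ if necessary, we may assume that $\sum_jw_jC_j\sigma_j\le0$. Put $K_j=(1+\eta\sigma_j)C_j$.

Fix a machine $i$ and one of the values $t$, and let $Q=\sum_{j\in B_t}p_{ij}^2$. Inequality (2) for $I_t\cup B_t$, with $P=p_i(I_t\cup B_t)$, gives
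$$\sum_{j\in I_t\cup B_t}p_{ij}\Big(2-\frac{C_j}t\Big)\le2P-\frac{P^2+Q}{2t}\le2t-\frac Q{2t}.$$
The coefficient $2-C_j/t$ is at least $1+\eta/2$ on $I_t$, and at least $1-2\eta$ on $B_t$. Add the inequality
$$-\frac{5\eta}2\sum_{j\in B_t}p_{ij}\sigma_j\le\frac{5\eta}2\sqrt{3\ell Q}.$$
All coefficients on the left are now nonnegative, and those of the jobs with $K_j\le t$ are at least $1+\eta/2$. Maximizing the right side over $Q$, we get
$$\Big(1+\frac\eta2\Big)\,p_i(\{j:K_j\le t\})\le2t+\frac{75}8\eta^2\ell t\le\Big(2+\frac\eta2\Big)t .$$
Hence $p_i(\{j:K_j\le t\})\le(2-\eta/3)t$. This holds in particular whenever $t$ is one of the $K_j$, so the due dates $(2-\eta/3)K_j$ satisfy (1). Their weighted sum is at most $(2-\eta/3)\sum_jw_jC_j$. ∎

**Theorem 3.6.** *There is a deterministic polynomial-time algorithm for $PD\,||\sum w_jC_j$ with performance guarantee $2-1/(55\sqrt n)$.*

*Proof.* Run Algorithm 3.1 with $k=\min\{n,\ell\}$, so that $2^k\le8mn$. Return the better of its schedule and that of Lemma 3.5. If $\ell\ge n$, the guarantee is at most $2-1/48$. Otherwise, it is below 2 by at least
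$$\max\Big\{\frac\ell{48n},\frac1{63\ell}\Big\}\ge\frac1{\sqrt{48\cdot63\,n}}\ge\frac1{55\sqrt n}.\qquad∎$$

We have not optimized the constants. The bound improves on $2-2/(n+1)$ for $n\ge12100$, and the schedule returned is never worse than the primal-dual schedule. By Section 2, for large $n$ this guarantee cannot be proved against any of CT1, CT2, LO1, and LO2.

## 4 Hardness of approximation

We now bound what any deterministic algorithm can achieve. We use ETH in the form that 3SAT formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ [9].

A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\lambda:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling. All our instances are biregular, and $D$ denotes the degree of the vertices of $U$. We rely on two known theorems.

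**Theorem 4.1** (Moshkovitz and Raz [13]; for the degree bound, see also [5, Theorem 2.3]). *There is a constant $c\ge1$ with the following property. For $s^{-1/c}\le\delta\le1/2$, a 3SAT formula with $s$ clauses can be transformed, in time polynomial in $s$ and $|\Sigma|$, into a biregular Label Cover instance with*
$$|E|\le s^{1+o(1)}\delta^{-c},\qquad\log|\Sigma|\le\delta^{-c}.$$
*Its value is 1 if the formula is satisfiable, and at most $\delta$ otherwise. If $\delta\ge1/\log s$, then also $D\le\delta^{-c}$.*

**Theorem 4.2** (Dinur and Steurer [6, Corollary 1.3]). *If a Label Cover instance has value at most $\delta$, then its $t$-fold parallel repetition, with graph $(U^t,V^t,E^t)$, alphabet $\Sigma^t$, and coordinatewise maps, has value at most $(4\delta)^{t/4}$.*

From these we obtain our main result.

**Theorem 4.3.** *The following hold for $PD\,||\sum C_j$, even when all processing times are 0 or 1.*

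*(a) Assume ETH. There is a constant $K$ such that, for every fixed $\gamma\in(0,1/K)$, no algorithm with guarantee $2-n^{-\gamma}$ runs in time $2^{n^{1-K\gamma}}(mn)^{O(1)}$. In particular, none runs in polynomial time.*

*(b) Assume ETH. For every fixed $\zeta\in(0,1)$, no algorithm with a constant guarantee below 2 runs in time $O(2^{(n+m)^{1-\zeta}})$.*

*(c) Assume $\mathrm P\ne\mathrm{NP}$. For every fixed $\kappa\in(0,1/2)$, no polynomial-time algorithm has guarantee $2-(\log mn)^{-\kappa}$.*

As in [2, 12, 17], the jobs and machines will be the nodes and edges of a uniform hypergraph. Each label assigns ranks to jobs through a short error-correcting code. We include as a machine *every* local tuple of jobs whose ranks are well spread under all labels. Admitting every constraint that all codewords satisfy is familiar from promise constraint satisfaction [1], where it is done with the long code. Here the tuples may be large, so soundness needs only a Johnson-type list-decoding bound and random sampling. The use of Theorem 4.1 to trade approximation against time follows work on set cover [5].

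**Lemma 4.4.** *Consider a biregular Label Cover instance, and let $1/\epsilon\ge2^{10}$ be an integer. Put $h=\lceil\log(|\Sigma|/\epsilon)\rceil$ and $r=32h/\epsilon^2$, and let $q$ be a prime between $128h/\epsilon^4$ and $256h/\epsilon^4$. One can construct an instance of $PD\,||\sum C_j$ with processing times in $\{0,1\}$ and*
$$n=|V|q^3,\qquad m\le|U|(Dq^3)^r,$$
*in time polynomial in these bounds and $|\Sigma|$, such that:*

*(i) if the value is 1, then $\mathrm{OPT}\le(1/2+2\epsilon)nr$;*

*(ii) if the value is at most $\epsilon^7$, then $\mathrm{OPT}\ge(1-\epsilon)nr$.*

*Proof.* Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Assign to the labels $\sigma\in\Sigma$ distinct polynomials $f_\sigma$ over $\mathbb F_q$ of degree less than $h$. For $\omega=(x,a,b)\in\mathbb F_q^3$, define
$$\rho_\sigma(\omega)=af_\sigma(x)+b\in\{0,\dots,q-1\}.$$

The jobs are the pairs $(v,\omega)\in V\times\mathbb F_q^3$. A *port* of $u\in U$ is a pair $(e,\omega)$, where $e=(u,v)$ is an edge at $u$. This port *names* the job $(v,\omega)$, and its *rank* under a label $\sigma$ of $u$ is $\rho_{\pi_e(\sigma)}(\omega)$.

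Call an $r$-tuple of ports of $u$ *admissible* if it names $r$ distinct jobs and, for all $\sigma\in\Sigma$ and $\tau\in\{1,\dots,q\}$,
$$\text{at most }(\tau/q+\epsilon)r\text{ of its ports have rank less than }\tau\text{ under }\sigma.\tag{8}$$
For every $u$ and every admissible tuple of its ports, create a machine. The named jobs take one unit of time on this machine, and all other jobs take none. Enumerating the tuples gives the stated size and time bounds.

*Proof of (i).* Let $\lambda$ satisfy all edges. Give job $(v,\omega)$ the due date
$$\Big(\frac{\rho_{\lambda(v)}(\omega)+1}q+\epsilon\Big)r .$$
For a machine created from $u$, condition (8) with $\sigma=\lambda(u)$ implies (1). Each $\rho_\sigma$ is uniformly distributed, so the average due date is $(1/2+1/(2q)+\epsilon)r\le(1/2+2\epsilon)r$.

*Proof of (ii).* We show that every set $A$ of at least $\epsilon n$ jobs contains all $r$ jobs of some machine. The set of jobs that complete before time $r$ cannot have this property, so (ii) follows.

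Let $A_v=\{\omega:(v,\omega)\in A\}$ and $\theta=\epsilon^2/8$. Define
$$\psi_{\sigma,\tau}(\omega)=\mathbf 1[\rho_\sigma(\omega)<\tau]-\frac\tau q,\qquad 
L_v=\{\sigma:\ \mathbb E[\mathbf 1_{A_v}\psi_{\sigma,\tau}]>\theta\text{ for some }\tau\},$$
where the expectation is over uniform $\omega$.

We first bound $|L_v|$. Let $\sigma\ne\sigma'$. Conditioned on any $x$ with $f_\sigma(x)\ne f_{\sigma'}(x)$, the values $\rho_\sigma$ and $\rho_{\sigma'}$ are independent and uniform. The polynomials agree on fewer than $h$ points, and $|\psi_{\sigma,\tau}|\le1$. Thus
$$\mathbb E[\psi_{\sigma,\tau}\psi_{\sigma',\tau'}]\le h/q\le\theta^2/2 .$$
Choose a witnessing $\tau(\sigma)$ for each $\sigma\in L_v$, and let $\Psi=\sum_{\sigma\in L_v}\psi_{\sigma,\tau(\sigma)}$. By the Cauchy–Schwarz inequality,
$$\theta^2|L_v|^2\le(\mathbb E[\mathbf 1_{A_v}\Psi])^2\le\mathbb E[\Psi^2]\le|L_v|+\frac{\theta^2}2|L_v|^2 .$$
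Therefore $|L_v|\le2/\theta^2$.

Next, we find a vertex $u$ at which $A$ is dense and no label is favored. Let $\beta_u$ be the maximum, over $\sigma\in\Sigma$, of the fraction of edges $e=(u,v)$ at $u$ with $\pi_e(\sigma)\in L_v$. Give each $u$ a maximizing label. Give each $v$ a uniformly random label from $L_v$, or any label if $L_v$ is empty. In expectation, this satisfies at least a fraction $(\theta^2/2)\,\mathbb E_u[\beta_u]$ of the edges. Hence
$$\mathbb E_u[\beta_u]\le2\epsilon^7/\theta^2=128\epsilon^3\le\theta .$$

Let $\alpha_u$ be the fraction of the ports of $u$ that name jobs in $A$. By biregularity, $\mathbb E_u[\alpha_u]=|A|/n\ge\epsilon$. The average of $\alpha_u-(2/\epsilon)(\theta+\beta_u)$ is therefore at least $\epsilon/2$. We may thus fix a vertex $u$ with
$$\alpha_u\ge\epsilon/2\qquad\text{and}\qquad\theta+\beta_u\le\epsilon\alpha_u/2 .$$

Draw a port of $u$ uniformly among those that name jobs in $A$. For any $\sigma$ and $\tau$, the probability that its rank under $\sigma$ is less than $\tau$ equals
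$$\frac\tau q+\frac1{\alpha_u}\,\mathbb E_{e=(u,v)}\,\mathbb E_\omega\big[\mathbf 1_{A_v}\psi_{\pi_e(\sigma),\tau}\big]\ \le\ \frac\tau q+\frac{\theta+\beta_u}{\alpha_u}\ \le\ \frac\tau q+\frac\epsilon2 .$$

Now draw $r$ such ports independently. By Hoeffding's inequality, (8) fails for a given pair $(\sigma,\tau)$ with probability at most $e^{-\epsilon^2r/2}=e^{-16h}$. There are $|\Sigma|q\le2^{6h+8}$ pairs, so (8) fails for some pair with probability at most $1/4$.

A single draw names any given job with probability at most $2/(\epsilon q^3)$. Since $r\le q$, some job is named twice with probability at most $r^2/(\epsilon q^3)\le1/(\epsilon q)\le1/128$. With positive probability, then, the tuple is admissible, and all its jobs lie in $A$. ∎

*Proof of Theorem 4.3.* Since $(1-\epsilon)/(1/2+2\epsilon)>2-10\epsilon$, an algorithm with guarantee at most $2-10\epsilon$ distinguishes the two cases of Lemma 4.4. Consider a 3SAT formula with $s$ clauses, where $s$ is sufficiently large.

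For (a), take $1/\epsilon=\lceil s^{2\gamma}\rceil$. Apply Theorem 4.1 with $\delta=\epsilon^7$, which is allowed if $K\ge15c$, and then apply Lemma 4.4. The numbers $h$, $q$, and $r$ are bounded by fixed powers of $1/\epsilon$, and $D\le|E|$. So there is a constant $b$, independent of $\gamma$, such that
$$n\le s^{1+b\gamma},$$
and both $m$ and the time of the reduction are at most $2^{s^{b\gamma}}$.

Let $K=\max\{15c,2b\}$. Then $b\gamma<1/2$, so $n^{-\gamma}\ge s^{-3\gamma/2}\ge10\epsilon$. Moreover, $n^{1-K\gamma}\le s^{1-b\gamma}$. An algorithm as in (a) would therefore decide the formula in time $2^{s^{1-b\gamma}+O(\sqrt s)}=2^{o(s)}$, contradicting ETH.

For (b), fix $\epsilon$ so that $2-10\epsilon$ exceeds the given guarantee, and again take $\delta=\epsilon^7$. Now $D$, $q$, and $r$ are constants, so $n+m\le s^{1+o(1)}$. An algorithm as in (b) would again decide the formula in time $2^{o(s)}$.

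For (c), fix $\kappa'\in(\kappa,1/2)$ and an integer $t\ge28$ with $(2+28c/t)\kappa'<1$. Take $1/\epsilon=\lceil(\log s)^{\kappa'}\rceil$. Apply Theorem 4.1 with $\delta=\epsilon^{28/t}/4\ge1/\log s$, and form the $t$-fold parallel repetition. Its value is 1 if the formula is satisfiable, and otherwise at most $\epsilon^7$, by Theorem 4.2.

The repeated instance is biregular and has size polynomial in $s$. It satisfies $D\le\epsilon^{-O(1)}$ and $h=O(\epsilon^{-28c/t})$. Consequently,
$$r\log(Dq^3)=O\big(\epsilon^{-2-28c/t}\log(1/\epsilon)\big)=o(\log s).$$
Lemma 4.4 therefore runs in polynomial time and produces an instance with $\log(mn)=O(\log s)$. For large $s$ we have $(\log mn)^{-\kappa}\ge10\epsilon$, so an algorithm as in (c) would decide 3SAT in polynomial time. ∎

The instances in (a) have superpolynomially many machines relative to $n$, which is unavoidable by Lemma 3.5. Part (a) also has a counterpart in Theorem 3.3, applied with $k=\lceil48n^{1-\gamma}\rceil$ for large $n$. Together they show that, under ETH and for small fixed $\gamma>0$, the time needed for the guarantee $2-n^{-\gamma}$ is $2^{n^{1-\Theta(\gamma)}}$, up to a polynomial factor in the input size.

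## 5 Conclusion

We examined how much room there is below the guarantee $2-2/(n+1)$ for $PD\,||\sum w_jC_j$. Against the completion time relaxation, its lower-order term is optimal up to a constant factor. Polynomial-time algorithms can enlarge that term to $\Omega(1/\sqrt n)$, but under ETH they cannot enlarge it to $n^{-o(1)}$.

Three gaps remain. First, we have not determined the best exponent of $n$: it lies between $1/2$ and a small constant that depends on Theorem 4.1. Second, in terms of the input size and assuming $\mathrm P\ne\mathrm{NP}$, the best improvement over 2 lies between $\Omega(1/\log mn)$ and $(\log mn)^{-1/2+o(1)}$. Third, we do not know whether the logarithm in Example 2.2 is needed, that is, whether LO2 is asymptotically stronger than the other three relaxations in its lower-order term.
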